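# The Value of Nonnegative Correlations in Large Covariance Matrix Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonnegativity of correlations is often imposed in covariance estimation as a less restrictive alternative to total positivity. We determine what this constraint is worth when no sparsity is assumed. For $d$-dimensional Gaussian data with covariance spectrum in $[1,\kappa]$, the high-dimensional minimax risk in invariant quadratic loss is of order $\min\{1,\kappa\sqrt{\log d/n}\}$. If the correlations arise from nonnegative factor loadings, the risk falls to $\min\{1,\sqrt{\kappa\log d/n}\}$, however many factors there are. One multistage convex algorithm attains both rates, the first in polynomial time. Under the planted clique hypothesis, in a polynomial scaling regime, no polynomial-time estimator gains more than a logarithmic factor from the nonnegative loadings. Finally, for fixed $\kappa$ and every prescribed pattern of correlation signs, we show that the minimax risk equals the value of an explicit convex program up to constants.

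## 1 INTRODUCTION

Estimating an unrestricted $d\times d$ covariance matrix takes at least of order $d$ observations, so smaller samples call for structural assumptions. Positive dependence is an appealing one, because it can often be justified in advance. Asset returns, for example, tend to respond in the same direction to common influences.

For Gaussian data there are three nested ways to express positive dependence. The strongest is total positivity (MTP$_2$), which requires nonnegative partial correlations. The next is complete positivity, which requires $\Sigma=BB^\top$ for an entrywise nonnegative loading matrix $B$. The weakest requires only that the correlations be nonnegative.

Yan, Yang and Zhao (2025) argue that MTP$_2$ is often too restrictive, and propose an estimator under the weakest assumption. They prove an oracle rate under sparsity and a minimum signal strength condition. The same rate holds without the sign constraint (Wei and Zhao, 2023), so their theory leaves open what the constraint contributes. Does it permit high-dimensional estimation without sparsity? How much is lost by relaxing the stronger assumptions? Which of the more general sign priors that they propose are useful?

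This paper answers these questions. Let $\kappa$ bound the condition number, which may grow with $d$. The contributions are as follows.

- **Minimax rates.** In the high-dimensional regime, consistent estimation under nonnegative correlations is possible exactly when $n\gg\kappa^2\log d$. Under complete positivity it is possible exactly when $n\gg\kappa\log d$. Neither statement restricts the sparsity, the signal strength or the number of factors.
- **A multistage algorithm.** For every integer $2\le m\le\kappa$, it attains risk $O(\kappa\sqrt{\log d/(mn)})$ under complete positivity, using convex programs of size $d^{O(m)}$. For $m=2$ it needs only nonnegative correlations.
- **A computational barrier.** Under the planted clique hypothesis, the rate for $m=2$ is optimal among polynomial-time estimators up to a logarithm, even when complete positivity is known to hold.
- **All sign priors.** For fixed $\kappa$, we determine the minimax risk under every sign prior, up to constants that do not depend on the prior.

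The table compares the three assumptions when the rates are below one. The first row is due to Soloff et al. (2020). Precise conditions appear in Sections 2 and 6.

| Assumption | Attainable risk | Attainable in polynomial time |
|---|---|---|
| MTP$_2$, correlations bounded away from one | $\sqrt{\log d/n}$ | $\sqrt{\log d/n}$ |
| Completely positive | $\sqrt{\kappa\log d/n}$ | $\kappa\sqrt{\log d/n}$ |
| Nonnegative correlations | $\kappa\sqrt{\log d/n}$ | $\kappa\sqrt{\log d/n}$ |

## 2 RELATED WORK

**Estimation under Positive Dependence.** The closest result is that of Soloff et al. (2020). When all correlations are bounded away from one, they show that the MTP$_2$ maximum likelihood estimator has symmetrized Stein loss $O(\sqrt{\log d/n})$, and that this is minimax optimal. Their proof uses the signs of the precision matrix, which are unrestricted in our classes. Zhou et al. (2022) give algorithms for low-rank factor models with nonnegative correlations. We know of no earlier minimax theory for the completely positive class.

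**Sparse Covariance Matrix Estimation.** Thresholding is optimal over many sparsity classes (Bickel and Levina, 2008; Cai and Zhou, 2012). The entries of a nonnegative matrix with spectral norm $\kappa$ sum to at most $\kappa d$. When the variances are bounded, the usual thresholding argument therefore gives our upper bound for nonnegative correlations. On the full class that argument loses a factor $\kappa$, and it gains nothing from complete positivity. Our statistical lower bounds use two-point priors in the manner of Donoho and Johnstone (1994).

**Sparse Factors and Computational Limits.** Richard et al. (2014) bound denoising errors for matrices built from sparse rank-one terms. Ding et al. (2024) give a tradeoff between time and sample size for one sparse spike. Berthet and Rigollet (2013) introduced planted clique reductions for sparse principal components, and Brennan and Bresler (2019) obtained tight ones for Gaussian spiked models. Hardness for one spike does not directly bound our loss, to which a single direction contributes negligibly. Our reduction hides the clique among many exchangeable factors.

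## 3 NOTATION

We write $A\ge0$ for entrywise nonnegativity and $A\succeq0$ for positive semidefiniteness. The symbols $\|A\|_2$, $\|A\|_F$ and $\odot$ denote the spectral norm, Frobenius norm and entrywise product. The matrix $|A|$ has entries $|A_{ij}|$. The vector $\mathbf 1$ has all entries one, and $e_i$ is a coordinate vector.

For $W\succ0$, let $\|A\|_W=\|W^{-1/2}AW^{-1/2}\|_F$. We will repeatedly use
$$W'\succeq tW\quad\Longrightarrow\quad\|A\|_{W'}\le t^{-1}\|A\|_W.\tag{1}$$
Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, are absolute unless stated otherwise.

## 4 PROBLEM FORMULATION

We observe independent $x_1,\dots,x_n\sim N(0,\Sigma^\star)$. For $\kappa\ge5$, define
$$\mathcal D_\kappa=\{\Sigma:\ I\preceq\Sigma\preceq\kappa I,\ \Sigma\ge0\},\qquad
\mathcal C_\kappa=\{\Sigma\in\mathcal D_\kappa:\ \Sigma=BB^\top\text{ for some }B\ge0\}.$$
The number of columns of $B$ is arbitrary. Every MTP$_2$ covariance matrix is completely positive. Indeed, it equals $t(I-A)^{-1}$ with $A\ge0$ and $\|A\|_2<1$, so its square root is a power series in $A$ with nonnegative coefficients.

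Estimators are positive definite. Let $\mu_1,\dots,\mu_d$ be the eigenvalues of $\hat\Sigma^{-1}\Sigma^\star$. We use the losses
$$Q(\hat\Sigma,\Sigma^\star)=\frac1d\sum_i(\mu_i-1)^2=\frac1d\|\hat\Sigma-\Sigma^\star\|_{\hat\Sigma}^2,\qquad
\ell(\hat\Sigma,\Sigma^\star)=\frac1d\sum_i\Big(\frac{\mu_i-1}{\mu_i+1}\Big)^2.$$
The first is the classical invariant quadratic loss for the precision matrix, and measures how well $\hat\Sigma$ whitens a new observation. The second is weaker, since $\ell\le Q$. We prove upper bounds for $Q$ and lower bounds for $\ell$, so the rates hold for both.

The Stein, symmetrized Stein and entropy losses are all at least $c\ell$. When both spectra lie in $[1,\kappa]$, the entropy loss $d^{-1}\sum_i(\mu_i-1-\log\mu_i)$ is also at most $CQ\log\kappa$. Thus our rates hold for Kullback–Leibler divergence per variable up to a factor $\log\kappa$.

## 5 OPTIMIZATION ALGORITHM

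### 5.1 A Hierarchy of Convex Relaxations

Let $\mathcal F_m$ be the convex cone generated by the matrices $yy^\top$, where $y$ has at most $m$ nonzero entries. These are the matrices of factor width at most $m$ (Boman et al., 2005). For $m\ge2$, define
$$\mathcal K_m=\Big\{\Sigma\in\mathcal D_\kappa:\ \Sigma+\frac{\kappa}{m-1}I\in\mathcal F_m\Big\}.$$
A member of $\mathcal F_m$ is a sum of positive semidefinite matrices supported on $m\times m$ principal blocks. Hence $\mathcal K_m$ is a compact convex set with a semidefinite description of size $d^{O(m)}$.

**Theorem 1.** *We have $\mathcal K_2=\mathcal D_\kappa$, and $\mathcal C_\kappa\subseteq\mathcal K_m$ for every $m\ge2$.*

In particular, adding $I$ to any member of $\mathcal C_\kappa$ gives a factor model with $O(\kappa)$ nonzero loadings per factor, even if the original loadings are dense. The proof uses Maurey-type sampling and is related to the copositive hierarchy of de Klerk and Pasechnik (2002).

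### 5.2 A Multistage Reweighting Algorithm

We would like to project the sample covariance in the unknown norm $\|\cdot\|_{\Sigma^\star}$. Algorithm 1 learns a suitable norm gradually. Reweighting by an earlier estimate goes back to Anderson (1973), and recursive preconditioning was used by Kamath et al. (2019). Here $n$ is too small to estimate $\Sigma^\star$ in spectral norm, so the analysis maintains only a Frobenius bound on the preconditioned matrix.

> **Algorithm 1.** Multistage reweighted projection
>
> **Input:** the sample, $\kappa$, and an integer $2\le m\le\min\{\kappa,d\}$.
>
> **Initialize:** $K=\lceil\log_2\kappa\rceil$ and $W_0=2^KI$.
>
> **For** $k=1,\dots,K$:
> 1. Set $t_k=2^{K-k+1}$, $\ m_k=\min\{m,1+\lceil\kappa/t_k\rceil\}$ and $n_k=\lfloor n/(3\sqrt{t_k})\rfloor$.
> 2. Let $S_k$ be the average of $x_ix_i^\top$ over $n_k$ unused observations.
> 3. Compute $\Sigma_k=\arg\min_{\Sigma\in\mathcal K_{m_k}}\|\Sigma-S_k\|_{W_{k-1}}^2$.
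> 4. Set $W_k=(W_{k-1}+\Sigma_k)/2$.
>
> **Output:** $\hat\Sigma=(W_K-I)/(1-2^{-K})$.

The batches fit in the sample because $\sum_{j\ge1}2^{-j/2}<3$. Since $W_K=I+\sum_kt_k^{-1}\Sigma_k$, the output is a convex combination of the $\Sigma_k$ and lies in $\mathcal D_\kappa$.

## 6 ESTIMATION ERROR ANALYSIS

### 6.1 Technical Assumptions

The minimax statements concern the following regime.

**Assumption 1.** *For a fixed $\alpha\in(0,1)$, we have $\log^2d\le n\le d^\alpha$, and $d$ is sufficiently large in terms of $\alpha$.*

Only Theorem 4 uses the next assumption.

**Assumption 2 (planted clique).** *Fix $\beta>2$ and let $n=\lceil\kappa^\beta\rceil$. No randomized polynomial-time test distinguishes $G(n,1/2)$ from the same graph with a uniformly planted $\kappa$-clique, with error probabilities summing to at most $1/3$, for infinitely many integers $\kappa$.*

We use the idealized computational model customary in reductions to Gaussian problems, which allows real arithmetic, Gaussian sampling and spectral decompositions.

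### 6.2 Theoretical Results

**Theorem 2.** *There are constants $c_0,C>0$ with the following property. Suppose that $\Sigma^\star\in\mathcal C_\kappa$, or that $m=2$ and $\Sigma^\star\in\mathcal D_\kappa$. If*
$$r:=\kappa\sqrt{\frac{\log d}{mn}}\le c_0,$$
*then the output of Algorithm 1 satisfies $Q(\hat\Sigma,\Sigma^\star)\le Cr$ with probability at least $1-2Kd^{-6}$.*

Both ends of this hierarchy are statistically optimal.

**Theorem 3.** *Under Assumption 1, for all $\kappa\ge5$ and either loss $L\in\{\ell,Q\}$,*
$$\inf_{\hat\Sigma}\sup_{\Sigma^\star\in\mathcal D_\kappa}\mathbb EL\asymp\min\Big\{1,\ \kappa\sqrt{\frac{\log d}{n}}\Big\},\qquad
\inf_{\hat\Sigma}\sup_{\Sigma^\star\in\mathcal C_\kappa}\mathbb EL\asymp\min\Big\{1,\ \sqrt{\frac{\kappa\log d}{n}}\Big\}.$$
*The constants depend only on $\alpha$. The lower bounds remain valid if all variances are required to be at most $4$.*

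The last sentence makes the comparison with MTP$_2$ fair. If $\Sigma\succeq I$ has variances at most $4$, its correlations are at most $3/4$. Under that restriction the MTP$_2$ bound of Soloff et al. (2020) does not depend on $\kappa$. The three assumptions thus lead to sample sizes of order $\log d$, $\kappa\log d$ and $\kappa^2\log d$.

For example, take $\kappa=\sqrt d$. Nonnegative loadings permit consistent estimation once $n\gg\sqrt d\log d$. Nonnegative correlations do not permit it even at $n=d^{0.99}$.

The faster rate uses $m=\lfloor\kappa\rfloor$, which is computationally expensive. The next result shows that polynomial time does not suffice.

**Theorem 4.** *Fix $\beta>2$ and $\gamma>2\beta$. For integers $\kappa$, let $n=\lceil\kappa^\beta\rceil$ and $d=\lceil\kappa^\gamma\rceil$. Under Assumption 2, every randomized polynomial-time estimator satisfies, for all sufficiently large $\kappa$,*
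$$\sup_{\Sigma^\star\in\mathcal C_\kappa}\mathbb E\,\ell(\hat\Sigma,\Sigma^\star)\ge\frac{c\,\kappa}{\sqrt{n\log n}}.$$

This matches Theorem 2 with $m=2$ up to a factor $O(\log d)$. In this regime, replacing complete positivity by the entrywise constraint of Yan et al. (2025) increases the minimax risk by a factor $\sqrt\kappa$. Every efficient method incurs the same increase, up to a logarithm.

## 7 EXTENSIONS

### 7.1 The Minimax Risk under a General Sign Prior

Following Yan et al. (2025, Section 7.3), let $M\in\{-1,0,1\}^{d\times d}$ be symmetric with unit diagonal. A zero entry leaves the corresponding sign unrestricted. Define
$$\mathcal D_\kappa(M)=\{\Sigma:\ I\preceq\Sigma\preceq\kappa I,\ M\odot\Sigma\ge0\}.$$
Let $\psi(a)=a\sqrt{\log(\mathrm e/a)}$ for $0<a\le1$, with $\psi(0)=0$ and $\psi(a)=1$ for $a>1$. This function is concave and nondecreasing. Given a matrix $X$, put $a_{ij}=\sqrt n\,M_{ij}X_{ij}$ if $M_{ij}\ne0$, and $a_{ij}=1$ otherwise. Consider the following convex program over symmetric matrices $X$ and $v$:
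$$\begin{aligned}V_n(M)=\max_{X,v}\quad&\frac1d\sum_{i,j}v_{ij}\\
\text{s.t.}\quad&\|X\|_2\le1,\quad M\odot X\ge0,\quad v\mathbf 1\le\mathbf 1,\quad 0\le nv_{ij}\le\psi(a_{ij}).\end{aligned}\tag{2}$$

**Theorem 5.** *Let $d\ge3$ and $n\ge\log^2d$. For every sign prior $M$ and either loss $L\in\{\ell,Q\}$,*
$$\inf_{\hat\Sigma}\sup_{\Sigma^\star\in\mathcal D_\kappa(M)}\mathbb EL\asymp V_n(M),$$
*with constants depending only on $\kappa$.*

Three examples show the range of behavior.

- **No sign information.** The bound $V_n(M)\le\min\{1,d/n\}$ always holds. Here it is attained by $X=I$ and $v_{ij}=\min\{1/d,1/n\}$.
- **All correlations nonnegative, or all nonpositive.** Here $\sum_{i,j}|X_{ij}|=\langle M,X\rangle\le3d$. Jensen's inequality and the choice $X=M/d$ give $V_n(M)\asymp\sqrt{\log d/n}$ for $n\le d$.
- **Independent uniform signs.** With probability tending to one, $\|M\|_2\le3\sqrt d$. Then $X=M/(3\sqrt d)$ and $v_{ij}=\min\{1/(9d),1/n\}$ are feasible, so $V_n(M)\asymp\min\{1,d/n\}$.

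Thus, for most patterns, knowing every sign improves the minimax risk by at most a constant factor.

### 7.2 Sign Priors with a Growing Condition Number

Suppose $M$ has no zero entries. Its margin complexity $\operatorname{mc}(M)\ge1$ is the minimum of $\max_i\|u_i\|_2\max_j\|w_j\|_2$ over vectors with $M_{ij}\langle u_i,w_j\rangle\ge1$ for all $i,j$ (Linial et al., 2007).

**Corollary 6.** *Let $\Sigma^\star\in\mathcal D_\kappa(M)$, and run Algorithm 1 with feasible set $\mathcal D_\kappa(M)$ at every stage. Then the conclusion of Theorem 2 holds with $r=\kappa\operatorname{mc}(M)\sqrt{\log d/n}$, provided $r\le c_0$.*

## 8 CONCLUSION

Nonnegative correlations permit high-dimensional covariance estimation without sparsity, with a sample size quadratic in the condition number. Nonnegative loadings make this dependence linear, but under the planted clique hypothesis the faster rate is out of reach in polynomial time. For fixed condition number, program (2) gives the value of any other sign prior. Our estimators take the spectral bounds as input, and our losses average over directions. We have not addressed adaptation to unknown bounds or estimation of extreme eigenvalues.

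# Supplementary Materials

Section A proves Theorem 1. Section B proves the statistical results, Section C the computational bound, and Section D the extensions.

## A PROOF OF THEOREM 1

We first show that
$$\Sigma\succeq0,\quad\big\|\,|\Sigma|\,\big\|_2\le\tau\qquad\Longrightarrow\qquad\Sigma+\tau I\in\mathcal F_2.\tag{3}$$
The Perron–Frobenius theorem, applied to each irreducible block of $|\Sigma|$, gives a strictly positive vector $u$ with $|\Sigma|u\le\tau u$. Let $y_{ij}=e_i/u_i+\operatorname{sign}(\Sigma_{ij})e_j/u_j$. The matrix
$$\sum_{i<j}|\Sigma_{ij}|u_iu_j\,y_{ij}y_{ij}^\top\in\mathcal F_2$$
agrees with $\Sigma$ off the diagonal. Its $i$th diagonal entry is $\sum_{j\ne i}|\Sigma_{ij}|u_j/u_i\le\tau$. Adding a nonnegative diagonal matrix proves (3). Taking $\tau=\kappa$ gives $\mathcal K_2=\mathcal D_\kappa$.

Now let $\Sigma=\sum_bbb^\top\in\mathcal C_\kappa$, where the sum runs over the nonzero columns of $B\ge0$. Choose a strictly positive $u$ with $\Sigma u\le\kappa u$. For each $b$, draw indices $i_1,\dots,i_m$ independently, taking the value $i$ with probability $b_iu_i/\langle b,u\rangle$. Set
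$$y_b=\langle b,u\rangle\sum_{j=1}^m\frac{e_{i_j}}{u_{i_j}}.$$
This vector has at most $m$ nonzero entries, and is a sum of $m$ independent vectors with mean $b$. Therefore
$$\mathbb E\,y_by_b^\top=m(m-1)\,bb^\top+m\operatorname{diag}\big(\langle b,u\rangle b_i/u_i\big).$$
Summing over $b$ and dividing by $m(m-1)$ gives
$$\Sigma+\frac1{m-1}\operatorname{diag}\big((\Sigma u)_i/u_i\big)\in\mathcal F_m.$$
Since $(\Sigma u)_i/u_i\le\kappa$, we conclude that $\Sigma\in\mathcal K_m$. ∎

## B PROOF OF STATISTICAL THEORY

### B.1 Proof of Theorem 2

Put $\tau_k=\kappa/(m_k-1)$ and $\varepsilon_k=C_1\sqrt{m_k\log d/n_k}$, where $C_1$ is a large constant. By Theorem 1, $\Sigma^\star$ is feasible at every stage.

*Step 1: the parameters.* The condition $r\le c_0$ gives $n\ge\kappa\log d/c_0^2$. Since $t_k<2\kappa$, we have $n_k\ge n/(6\sqrt{t_k})$ for small $c_0$. Also $m/t_k\le m_k\le5\kappa/t_k$, so $1+\tau_k/t_k\le7\kappa/(m_kt_k)$. Hence
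$$\varepsilon_k\Big(1+\frac{\tau_k}{t_k}\Big)\le\frac{7C_1\kappa}{t_k}\sqrt{\frac{\log d}{m_kn_k}}\le Cr\,t_k^{-1/4}.\tag{4}$$
In particular, $\varepsilon_k\le1$ for small $c_0$.

*Step 2: concentration.* The empirical second moment of $N$ standard Gaussian vectors in $\mathbb R^q$ is within $C\sqrt{(q+u)/N}$ of $I$ in spectral norm with probability at least $1-2\mathrm e^{-u}$, provided $q+u\le N$ (Vershynin, 2018, Theorem 4.6.1).

Condition on the batches before stage $k$, and write $W=W_{k-1}$. Apply this bound to each whitened $m_k$-dimensional subvector of $W^{-1}x$, with $u=(m_k+6)\log d$. By a union bound, with probability at least $1-2d^{-6}$,
$$\big|\langle W^{-1}(S_k-\Sigma^\star)W^{-1},F\rangle\big|\le\varepsilon_k\langle W^{-1}\Sigma^\star W^{-1},F\rangle\tag{5}$$
for all $F=yy^\top$ with $y$ having at most $m_k$ nonzero entries. Summation extends (5) to all $F\in\mathcal F_{m_k}$. From now on assume that (5) holds at every stage.

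*Step 3: induction.* Let $\Delta_k=\Sigma_k-\Sigma^\star$, $\ \delta_k=\|\Delta_k\|_{W_{k-1}}$ and $h_k=\|\Sigma^\star\|_{W_{k-1}}$. We claim that
$$h_k\le3\sqrt d,\qquad\delta_k^2\le Cdr\,t_k^{-1/4}.\tag{6}$$
Clearly $h_1\le\sqrt d$. Suppose that $h_k\le3\sqrt d$, and again write $W=W_{k-1}$. Since $\Sigma_k$ is a projection onto a convex set containing $\Sigma^\star$,
$$\delta_k^2\le\langle W^{-1}(S_k-\Sigma^\star)W^{-1},\Delta_k\rangle.$$
The matrix $\Delta_k$ is the difference of $\Sigma_k+\tau_kI$ and $\Sigma^\star+\tau_kI$, both of which lie in $\mathcal F_{m_k}$. Apply (5) to each. The Cauchy–Schwarz inequality and $W\succeq t_kI$ then give
$$\delta_k^2\le\varepsilon_k\langle W^{-1}\Sigma^\star W^{-1},\Delta_k+2\Sigma^\star+2\tau_kI\rangle\le\varepsilon_k\Big(h_k\delta_k+2h_k^2+2h_k\sqrt d\,\frac{\tau_k}{t_k}\Big).$$
Using $2\varepsilon_kh_k\delta_k\le\delta_k^2+\varepsilon_k^2h_k^2$, we obtain $\delta_k^2\le45d\,\varepsilon_k(1+\tau_k/t_k)$. By (4), this is the second bound in (6). For small $c_0$ it implies $\delta_k\le\sqrt d/2$.

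Since $W_k\succeq\Sigma_k/2$ and $W_k\succeq W_{k-1}/2$, property (1) yields
$$h_{k+1}\le\|\Sigma_k\|_{W_k}+\|\Delta_k\|_{W_k}\le2\sqrt d+2\delta_k\le3\sqrt d.$$
This completes the induction.

*Step 4: the output.* We have $\hat\Sigma-\Sigma^\star=(1-2^{-K})^{-1}\sum_kt_k^{-1}\Delta_k$. Moreover, $W_K\succeq t_k^{-1}W_{k-1}$ and $W_K\preceq I+\hat\Sigma\preceq2\hat\Sigma$. By (1) and (6),
$$\|\hat\Sigma-\Sigma^\star\|_{\hat\Sigma}\le4\sum_kt_k^{-1}\|\Delta_k\|_{W_K}\le4\sum_k\delta_k\le C\sqrt{dr}\sum_{j\ge1}2^{-j/8}.$$
Squaring and dividing by $d$ proves the theorem. ∎

Exact optimization is unnecessary. A feasible point with objective error $1/n$ is within $n^{-1/2}$ of the minimizer in the stage norm, which changes only the constant in (6).

### B.2 Two Lemmas for the Lower Bounds

Let $\operatorname{clip}(X)$ be obtained from $X$ by replacing each singular value $\sigma$ with $\min\{\sigma,5\}$.

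**Lemma B.1.** *Let $\Sigma,\hat\Sigma\succ0$, where $\Sigma$ has at most $q$ eigenvalues above $5$. Let $\Phi(A)=P_1AP_2-A_0$ for fixed matrices with $\|P_1\|_2,\|P_2\|_2\le1$. If $\|\Phi(\Sigma)\|_2\le5$, then*
$$\|\operatorname{clip}(\Phi(\hat\Sigma))-\Phi(\Sigma)\|_F^2\le C\big(d\,\ell(\hat\Sigma,\Sigma)+q\big).$$

*Proof.* By the Eckart–Young theorem,
$$F(Y):=\sum_i\min\{\sigma_i(Y)^2,25\}=\min_Z\big\{\|Y-Z\|_F^2+25\operatorname{rank}Z\big\}.$$
Thus $F(Y+Y')\le2F(Y)+2F(Y')$ and $F(P_1YP_2)\le F(Y)$.

Write $\hat\Sigma-\Sigma=\Sigma^{1/2}R\,\Sigma^{1/2}$. The eigenvalues $\lambda_i>-1$ of $R$ satisfy $d\ell=\sum_i\lambda_i^2/(2+\lambda_i)^2$. Split $R=R_1+R_2$ according to whether $\lambda_i\le1$ or $\lambda_i>1$. Then $\|R_1\|_F^2+\operatorname{rank}R_2\le9d\ell$.

Next write $\Sigma^{1/2}=H+H'$ with $\|H\|_2^2\le5$ and $\operatorname{rank}H'\le q$. The matrix $\hat\Sigma-\Sigma-HR_1H$ has rank at most $\operatorname{rank}R_2+2q$. With $X=\Phi(\hat\Sigma)$ and $E=\Phi(\Sigma)$, it follows that
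$$F(X-E)\le25(9d\ell+2q).$$

By Weyl's inequality, $\sigma_i(X-\operatorname{clip}X)=(\sigma_i(X)-5)_+\le\sigma_i(X-E)$. Hence $F(\operatorname{clip}X-E)\le4F(X-E)$. Finally, $\|\operatorname{clip}X-E\|_2\le10$, so $\|\operatorname{clip}X-E\|_F^2\le4F(\operatorname{clip}X-E)$. ∎

In the next lemma, $E$ is a random matrix with at most $d$ rows and columns. At each position $\omega$ of a given set, its entry is $E_\omega=\varepsilon_\omega(\xi_\omega-p_\omega)$, where the $\xi_\omega\sim\operatorname{Bernoulli}(p_\omega)$ are independent. All other entries vanish. We also allow $E$ to be symmetric, in which case positions are unordered pairs. Call $\xi$ *admissible* if $\|E\|_2\le1/2$.

**Lemma B.2.** *There is a constant $c_*>0$ with the following property. Suppose that:*

1. *For every $\omega$, we have $0<p_\omega\le\mathrm e^{-8}$, $\ n\varepsilon_\omega^2\le\frac18\log(1/p_\omega)$ and $\varepsilon_\omega^2\log d\le c_*$.*
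2. *The sum of $\varepsilon_\omega^2p_\omega$ along each row and column is at most $c_*$.*
3. *Each admissible $\xi$ determines a covariance matrix $\Sigma_\xi$ with at most $q$ eigenvalues above $5$. Moreover, $\Phi(\Sigma_\xi)=E$ for one fixed map $\Phi$ as in Lemma B.1.*
4. *If admissible $\xi,\xi'$ differ only at $\omega$, then $\operatorname{KL}(N(0,\Sigma_\xi)\,\|\,N(0,\Sigma_{\xi'}))\le\varepsilon_\omega^2$.*

*Then every estimator satisfies*
$$d\max_{\xi\text{ admissible}}\mathbb E\,\ell(\hat\Sigma,\Sigma_\xi)+q\ge c\sum_\omega\varepsilon_\omega^2p_\omega.$$

*Proof.* Consider independent centered entries bounded by $b$, with row and column variance sums at most $\sigma^2$. Bandeira and van Handel (2016) prove that $\mathbb E\|E\|_2\le C(\sigma+b\sqrt{\log d})$, in both the symmetric and rectangular cases. For small $c_*$, we therefore have $\mathbb P(\|E\|_2\le1/4)\ge1/2$ and $|\varepsilon_\omega|\le1/4$.

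Fix $\omega$ and write $p=p_\omega$. With probability at least $1/2$ over the other coordinates, both values of $\xi_\omega$ are admissible. Condition on such coordinates, and let $f_0,f_1$ be the two densities of the sample. Any estimate of $E_\omega$ has conditional mean squared error at least
$$\frac{\varepsilon_\omega^2}4\int\min\{pf_1,(1-p)f_0\}\ge\frac{\varepsilon_\omega^2p}4\,\mathbb P_1\Big(\log\frac{f_1}{f_0}\le\frac12\log\frac1p\Big).$$
The negative part of $\log(f_1/f_0)$ has mean at most one under $f_1$. Hence
$$\mathbb E_1\big(\log(f_1/f_0)\big)_+\le n\varepsilon_\omega^2+1\le\tfrac14\log(1/p).$$
By Markov's inequality, the probability above is at least $1/2$. Summing over $\omega$, every estimate $\hat E$ satisfies
$$\mathbb E\big[\|\hat E-E\|_F^2;\ \xi\text{ admissible}\big]\ge\frac1{16}\sum_\omega\varepsilon_\omega^2p_\omega.$$
Take $\hat E=\operatorname{clip}(\Phi(\hat\Sigma))$ and apply Lemma B.1. ∎

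To verify condition 4, we will use the following bound. If $\Sigma,\Sigma'\succeq I$ and $\Delta=\Sigma-\Sigma'$, adding the divergences in both directions gives
$$\operatorname{KL}(N(0,\Sigma)\,\|\,N(0,\Sigma'))\le\tfrac12\operatorname{tr}(\Delta\Sigma^{-1}\Delta\Sigma'^{-1})\le\tfrac12\|\Delta\|_F^2.\tag{7}$$

### B.3 Proof of Theorem 3

*Upper bounds.* Take $m=2$ for $\mathcal D_\kappa$ and $m=\lfloor\kappa\rfloor$ for $\mathcal C_\kappa$. If $r>c_0$, the estimator $\kappa I$ has $Q\le1$. Otherwise $\kappa\le n\le d$, and Theorem 2 applies. Since always $Q\le\kappa^2$, its exceptional event contributes at most $2Kd^{-4}\lesssim r$ to the expectation.

*Lower bounds.* Define
$$s=\begin{cases}\min\{\kappa/2,\sqrt{n/\log d}\}&\text{for }\mathcal D_\kappa,\\ \min\{\sqrt\kappa,\sqrt{n/\log d}\}&\text{for }\mathcal C_\kappa,\end{cases}\qquad\varepsilon=c_1\sqrt{\frac{\log d}n},\qquad p=\frac s{\varepsilon d},$$
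where $c_1$ is small in terms of $\alpha$. Assumption 1 gives $p\le d^{\alpha-1}$, $\ \varepsilon^2\log d\le c_1^2$ and $\varepsilon^2pd=\varepsilon s\le c_1$. Thus conditions 1 and 2 of Lemma B.2 hold with $\varepsilon_\omega=\varepsilon$ and $p_\omega=p$.

For $\mathcal D_\kappa$, take $\xi$ symmetric of size $d\times d$, and set
$$\Sigma_\xi=2I+\varepsilon\xi=2I+\varepsilon p\mathbf 1\mathbf 1^\top+E.$$
This matrix is nonnegative and has variances at most $3$. For admissible $\xi$, its spectrum lies in $[3/2,\,5/2+s]\subseteq[1,\kappa]$, and at most one eigenvalue exceeds $5/2$. Condition 4 follows from (7).

For $\mathcal C_\kappa$, take $\xi$ of size $\lceil d/2\rceil\times\lfloor d/2\rfloor$. Let $A=\varepsilon\xi=\varepsilon p\mathbf 1\mathbf 1^\top+E$, and set
$$\Sigma_\xi=I+\begin{pmatrix}I\\A\end{pmatrix}\begin{pmatrix}I\\A\end{pmatrix}^{\!\top}.$$
This matrix is completely positive, and its lower left block is $A$. Its eigenvalues are $1$ and $2+\sigma_i(A)^2$. For admissible $\xi$, we have $\sigma_1(A)\le(s+1)/2$ and $\sigma_2(A)\le1/2$. Hence the spectrum lies in $[1,\kappa]$, with at most one eigenvalue above $5$. Each row of $A$ has norm at most $1/2+s/\sqrt d\le3/2$, so the variances are at most $4$.

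An observation from this model has the form $(f+z_1,Af+z_2)$, with $f,z_1,z_2$ independent standard Gaussian vectors. Even if $f$ is revealed, changing one entry of $\xi$ gives divergence $\varepsilon^2/2$. This proves condition 4.

Both constructions have at least $d^2/5$ positions. Lemma B.2 with $q=1$ gives risk at least $c\varepsilon s-1/d$. Since $\varepsilon s\ge c_1/\sqrt d$, the last term is negligible. The value of $\varepsilon s$ is the stated rate in each case. ∎

## C PROOF OF THEOREM 4

We turn an estimator into a test for a planted clique in a graph on $n$ vertices. For a set $T$, let $\mathbf 1_T$ be its indicator vector, $J_T=\mathbf 1_T\mathbf 1_T^\top$ and $I_T=\operatorname{diag}(\mathbf 1_T)$. Define
$$\eta=\frac1{8\sqrt{\log n}},\quad\rho=\frac\eta{3\sqrt n},\quad a=2\rho+(\kappa-2)\rho^2,\quad b=2\rho-\rho^2,\quad\theta=a\kappa.$$
Then $0<b<a\asymp(n\log n)^{-1/2}$, and $\theta\to0$ polynomially in $\kappa$. We must show that the worst-case risk $R$ of the estimator is at least $c\theta$.

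In Steps 1–3, distributional statements assume that the input has a planted clique $T$. If any operation is undefined, the test reports no clique.

*Step 1: from edges to Gaussian entries.* We use a rejection kernel (Ma and Wu, 2015; Brennan et al., 2018). Let $g_0,g_1$ be the densities of $N(0,I_2)$ and $N((\eta,\eta),I_2)$. For each $i<j$, draw $(Y_{ij},Y_{ji})$ from $g_1$ if the edge is present. Otherwise draw it from the density proportional to $(2g_0-g_1)_+$. Draw the diagonal entries independently from $N(0,1)$.

Under $g_1$, the variable $\log(g_1/g_0)$ has law $N(\eta^2,2\eta^2)$. Therefore
$$\int(g_1-2g_0)_+\le\exp\Big(-\frac{(\log2-\eta^2)^2}{4\eta^2}\Big)\le n^{-4}.$$
A fair edge indicator thus produces a law within $n^{-4}$ of $g_0$ in total variation. Rejection sampling from $g_0$ implements the second draw with acceptance probability at least $1/2$, and can be stopped after $n$ attempts. Up to total variation $o(1)$, we obtain
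$$Y=\eta(J_T-I_T)+G,$$
where $G$ has independent standard Gaussian entries.

*Step 2: from entries to observations.* Draw independent standard Gaussian $n\times n$ matrices $U,Z$. With probability $1-o(1)$ we have $\|U\|_2\le3\sqrt n$, and can form
$$X=U+\frac{YU}{3\sqrt n}+Z\Big(I-\frac{U^\top U}{9n}\Big)^{1/2}.$$
Given $U$, the sum of $GU/(3\sqrt n)$ and the last term has independent $N(0,I)$ rows. Up to total variation $o(1)$, the columns of $X$ are therefore independent centered Gaussian vectors with covariance
$$I+\big(I+\rho(J_T-I_T)\big)^2=2I+aJ_T-bI_T.$$

*Step 3: hiding the clique among other factors.* Map the vertices into $\{1,\dots,d\}$ by a uniformly random injection. Let $V$ be its image and $T_1$ the image of $T$. Fill the other coordinates of every observation with independent $N(0,2)$ variables.

Let $N=\lfloor d/(4\theta)\rfloor$, and draw independent uniform $\kappa$-subsets $T_2,\dots,T_N$. Add to each observation an independent centered Gaussian vector with covariance $I+\sum_{j\ge2}(aJ_{T_j}-bI_{T_j})$. The resulting covariance is
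$$\Sigma=3I+\sum_{j=1}^N(aJ_{T_j}-bI_{T_j}).$$

Put $\Pi=I-\mathbf 1\mathbf 1^\top/d$. Let $\mathcal G$ be the event that every coordinate lies in at most $1/(2a)$ of the sets and that $\|a\sum_j\Pi J_{T_j}\Pi\|_2\le2$.

The number of sets containing a coordinate is binomial with mean at most $1/(4a)$. So the first requirement fails with probability at most $d\exp(-1/(12a))$. In the second requirement, the summands are independent and positive semidefinite, have norm at most $\theta$, and have expected sum at most $I/4$. The matrix Chernoff inequality (Tropp, 2012) bounds its failure probability by $d(\mathrm e/8)^{2/\theta}$. Thus $\mathbb P(\mathcal G)\to1$.

On $\mathcal G$, the added covariance is positive definite. Moreover, $\Sigma$ is the sum of $a\sum_jJ_{T_j}$ and a diagonal matrix with entries in $[5/2,3]$. Its row sums are at most $3+\kappa/2\le\kappa$. Hence $\Sigma\in\mathcal C_\kappa$. Also $\|\Pi\Sigma\Pi\|_2\le5$, so at most one eigenvalue of $\Sigma$ exceeds $5$. Finally, corresponding entries of $\Sigma$ and $\Pi\Sigma\Pi$ differ by at most $2\kappa/d\le a/4$.

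*Step 4: the test.* Run the estimator on these $n$ observations, and set $\hat E=\operatorname{clip}(\Pi\hat\Sigma\Pi)$. Form a graph $H$ by joining distinct $i,j$ when $\hat E_{ij}\ge a/2$. Report a clique if, for some $v\in V$, the $H$-neighbors of $v$ within $V$ form a clique of size at least $\kappa/2$ in the input graph.

This takes polynomial time. A graph drawn from $G(n,1/2)$ has no clique of that size with probability $1-o(1)$, so false alarms have probability $o(1)$.

*Step 5: the power of the test.* At a cost of $o(1)$, we may assume that on $\mathcal G$, given the sets and the injection, the observations are exactly independent $N(0,\Sigma)$ vectors. Lemma B.1 gives
$$\mathbb E\big[\|\hat E-\Pi\Sigma\Pi\|_F^2;\ \mathcal G\big]\le C(dR+1).$$
Let $D_j$ count the ordered pairs of distinct elements of $T_j$ that are not joined in $H$. An unjoined pair lying in $w\ge1$ sets contributes at least $(w-3/4)^2a^2\ge wa^2/16$ to the squared error. Therefore
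$$\mathbb E\Big[\sum_jD_j;\ \mathcal G\Big]\le\frac{C(dR+1)}{a^2}.$$
The sets $T_1,\dots,T_N$ are independent and identically distributed, and both $\Sigma$ and $\mathcal G$ are symmetric in them. All $N$ terms thus have the same expectation. By Markov's inequality,
$$\mathbb P(\mathcal G,\ D_1>\kappa^2/4)\le\frac{C(dR+1)}{N\theta^2}\le\frac{C'(R+1/d)}\theta.$$
If $R\le c\theta$ for a small enough $c$, this is at most $1/4$ for large $\kappa$.

When $D_1\le\kappa^2/4$, some $v\in T_1$ has at least $\kappa/2$ neighbors in $T_1$ in the graph $H$. Choose the smallest such $v$. Since $\|\hat E\|_2\le5$, its total degree is at most $100/a^2$.

The law of the observations depends on the injection only through $T_1$. Given the sets and $H$, the set $V\setminus T_1$ is therefore a uniform subset of size $n-\kappa$ of the complement of $T_1$. It contains a neighbor of $v$ with probability at most
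$$\frac{100}{a^2}\cdot\frac n{d-\kappa}=O\Big(\frac{n^2\log n}d\Big)=o(1).$$
Outside this event, the neighbors of $v$ within $V$ all belong to the planted clique, and the test reports it.

So $R\le c\theta$ implies total error at most $1/4+o(1)$. By Assumption 2, this can happen for only finitely many $\kappa$. ∎

## D PROOFS FOR THE EXTENSIONS

### D.1 Proof of Theorem 5

Constants in this subsection may depend on $\kappa$. The choice $X=I$, $v=I/n$ shows that $V_n(M)\ge1/n$.

*Upper bound.* Frobenius projection onto $\mathcal D_\kappa(M)$ does not increase the Frobenius error, and ensures $Q\le\|\hat\Sigma-\Sigma^\star\|_F^2/d$. The model is continuous and the parameter set is compact and convex. By the minimax theorem of decision theory (Le Cam, 1986), the minimax squared Frobenius risk is thus the supremum of the Bayes risks. It suffices to bound each Bayes risk by $CdV_n(M)$.

Fix a prior on $\mathcal D_\kappa(M)$. Put $X=\mathbb E\Sigma/\kappa$ and $w_{ij}=\mathbb E\Sigma_{ij}^2/\kappa^2$. Then $\|X\|_2\le1$, $\ M\odot X\ge0$ and $w\mathbf 1\le\mathbf 1$. Estimating $\Sigma_{ij}$ by zero has mean squared error $\kappa^2w_{ij}$.

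Alternatively, soft-threshold the empirical second moment $S_{ij}$ at
$$\lambda=C_2\sqrt{\log(\mathrm e/\bar a)/n},\qquad\bar a=\min\{1,\max\{a_{ij},1/d\}\}.$$
With $Z=S_{ij}-\Sigma_{ij}$, the absolute error is at most $\min\{|\Sigma_{ij}|,2\lambda\}+(|Z|-\lambda)_+$.

Bernstein's inequality gives $\mathbb P(|Z|>t)\le2\exp(-cn\min\{t^2,t\})$. Since $\log(\mathrm e/\bar a)\le2n$, integration gives $\mathbb E(|Z|-\lambda)_+^2\lesssim\bar a/n$ for large $C_2$.

If $a_{ij}\ge1$, the square of the first error term is at most $4\lambda^2\lesssim1/n$. If $a_{ij}<1$, the sign of $\Sigma_{ij}$ is prescribed, so $\mathbb E|\Sigma_{ij}|=\kappa a_{ij}/\sqrt n$. The first term then has mean square at most $2\lambda\,\mathbb E|\Sigma_{ij}|\lesssim\psi(a_{ij})/n$.

Choose the better of these two estimators for each entry. Since $\bar a\le\psi(a_{ij})+1/d$, the mean squared error is at most
$$C\Big(v_{ij}+\frac1{nd}\Big),\qquad v_{ij}=\min\{w_{ij},\psi(a_{ij})/n\}.$$
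The pair $(X,v)$ is feasible in (2). The Bayes risk is therefore at most $C(dV_n(M)+d/n)\lesssim dV_n(M)$.

*Lower bound.* Let $(X,v)$ solve (2). Discard the positions with $nv_{ij}<1/(2d)$. This removes at most $d/(2n)$ from $\sum_{i,j}v_{ij}$, and hence at most half of the sum.

At each remaining unordered position, put $a=\min\{1,a_{ij}\}$ and $g=\log(\mathrm e/a)$. Since $a\ge\psi(a)^2\ge1/(4d^2)$, we have $1\le g\le C\log d$. For a small constant $c_2$, define
$$\varepsilon_{ij}=\pm c_2\sqrt{g/n},\qquad p_{ij}=\mathrm e^{-8}\,\frac{nv_{ij}}g\le\mathrm e^{-8}\frac a{\sqrt g}.$$
The sign is that of $M_{ij}$, and is positive if $M_{ij}=0$. Then $\log(1/p_{ij})\ge g$ and $\varepsilon_{ij}^2p_{ij}=c_2^2\mathrm e^{-8}v_{ij}$. Together with $n\ge\log^2d$ and $v\mathbf 1\le\mathbf 1$, these facts verify conditions 1 and 2 of Lemma B.2.

Set $\Sigma_\xi=2I+X/2+E$. Whenever $M_{ij}\ne0$, we have $|\varepsilon_{ij}|p_{ij}\le|X_{ij}|/2$, so $M\odot\Sigma_\xi\ge0$. For admissible $\xi$, the spectrum lies in $[1,3]$. Condition 4 follows from (7). Lemma B.2 with $q=0$ gives risk at least $cV_n(M)$. ∎

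### D.2 Proof of Corollary 6

Let $Y_{ij}=\langle u_i,w_j\rangle$ attain the margin complexity. For $\Sigma\in\mathcal D_\kappa(M)$, we have $|\Sigma|\le Y\odot\Sigma$ entrywise. The matrix $Y\odot\Sigma$ factors as $U^\top(\Sigma\otimes I)W$, where $Ue_i=e_i\otimes u_i$ and $We_j=e_j\otimes w_j$. Hence
$$\big\|\,|\Sigma|\,\big\|_2\le\|Y\odot\Sigma\|_2\le\kappa\operatorname{mc}(M).$$
By (3), $\Sigma+\kappa\operatorname{mc}(M)I\in\mathcal F_2$. Take $m_k=2$ and $\tau_k=\kappa\operatorname{mc}(M)$ in Section B.1. Since $t_k<2\tau_k$, inequality (4) holds with the stated $r$, and Steps 2–4 are unchanged. ∎
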